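# Reconstructing Network Outbreaks from Pooled Tests with Arbitrary Transmission Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

PoolCascadeMLE asks for the most likely disease cascade on a contact network that agrees with a set of pooled tests. Mishra, Adiga and Vullikanti gave an $O(k^\epsilon)$-approximation for $k$ positive pools, assuming that no contact transmits with probability above $1/2$. Recent hardness results leave little room to improve this ratio. We remove the assumption: for every fixed $\epsilon>0$, a randomized polynomial-time algorithm achieves ratio $O(k^\epsilon)$ for arbitrary transmission probabilities.

Without the assumption, a single positive pool already encodes the three-terminal connectivity-preserving minimum edge cut problem. We improve the polynomial-time ratio for that problem from $O(\log n)$ to a constant. Both results follow from a covering theorem. Every graph has a polynomial-size family of connected sets that can join any $k$ vertices of any connected set $S$, with total boundary at most $2^{O(\sqrt{\log k})}$ times that of $S$.

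## 1 Introduction

Wastewater sampling and other pooled tests report whether a group contains an infection, without saying who is infected. Reconstructing an outbreak from such reports means choosing both the infected individuals and the contacts that reached them. Mishra, Adiga and Vullikanti [14] formalized this task as PoolCascadeMLE. Their main theorem is an $O(k^\epsilon)$-approximation under the condition $p_e\le 1/2$ on every edge.

The condition excludes close contacts, such as those in a household or an animal pen during a highly contagious outbreak. It also shapes the optimization problem. When it holds, the cost of failed transmissions can be moved onto the nodes, which leaves a Steiner tree problem. An edge with $p_e$ near one behaves differently: it is almost free when both ends are infected and very costly when only one is. The general problem therefore combines a connectivity requirement with a cut objective.

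We obtain the following results.

1. We give a randomized polynomial-time **$O(k^\epsilon)$-approximation for PoolCascadeMLE with arbitrary $p_e\in(0,1)$** (Theorem 3). The ratio depends neither on the size of the network nor on the probabilities.
2. We prove a covering theorem that converts the cut objective into node weights at a loss of $2^{O(\sqrt{\log k})}$ (Theorem 2).
3. We obtain ratio $2^{O(\sqrt{\log k})}$ for individual tests, and ratio $R^\epsilon 2^{O(\sqrt{\log k})}$ for general pools, where $R$ measures local transmissibility (Corollary 1). Both bounds allow arbitrary probabilities.
4. We give a **constant-factor approximation for three-terminal connectivity-preserving minimum edge cut**, improving the $O(\log n)$ ratio of Duan [6] (Corollary 2).

## 2 Related work

The likelihood objective used here was developed for individual tests in [15] and extended to pools in [14]. The algorithm of [14] reduces to node-weighted Group Steiner Tree and calls the algorithm of Charikar et al. [5].

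Much more is now known about these Steiner problems. For edge weights, Hajiaghayi and Yun [10] obtain ratio $O(\log n\log k)$, and Belgi and Nutov [3] obtain $O(\log^2k)$. For node weights, Belgi and Nutov [4] prove superpolylogarithmic hardness. They also give polylogarithmic ratios when the degree or the number of distinct weights is bounded. These objectives charge for what the solution contains, so they do not capture the cut term that arises when $p_e>1/2$.

Connectivity-preserving cuts were studied by Duan and Xu [7]. The closest earlier result is Duan's $O(\log n)$-approximation for the three-terminal edge version [6]. It splits the clusters of Räcke's decomposition trees [16] into connected components and assembles a solution from them. We borrow this use of a family of connected sets. Our family is different, because the logarithmic loss of those trees persists even for one pool. Anand et al. [1] also avoid dependence on $n$, for sparse cuts, with ratios that depend on the size of the cut.

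Our proof adapts several known techniques:

- the passage from distances to capacities by multiplicative weights [2, 16];
- greedy selection of centers by radius [13], and moat arguments [8];
- aggregation in levels, from single-sink network design [9];
- a survival estimate like the one for random contraction [11].

## 3 Preliminaries

**Disease model.** The network is an undirected graph $G=(V,E)$ with $n$ nodes and a known seed $r$. Each edge has a rational transmission probability $p_e\in(0,1)$, given in binary. A *cascade* is a connected subgraph $T$ containing $r$. Logarithms are in base two, and $\log k$ is read as $\log(2k)$ in asymptotic bounds.

**Pool testing.** A pool is a subset of $V$. We write $\Gamma_0$ and $\Gamma_1$ for the negative and positive pools, and $k=|\Gamma_1|\ge1$. Let $U$ be the set of nodes that lie in no negative pool.

**Criteria for a consistent cascade.** A cascade is *consistent* if its nodes lie in $U$ and meet every positive pool. We assume that one exists, which is easy to check.

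### 3.1 Problem formulation

Put $c_e=-\log p_e$ and $d_e=-\log(1-p_e)$. Collecting the failure terms of [14, Expression (1)] into one sum gives

$$
\mathrm{Cost}(T)=\sum_{e\in E(T)}c_e+\sum_{e\notin E(T),\ e\cap V(T)\ne\emptyset}d_e .
$$

Thus $2^{-\mathrm{Cost}(T)}$ is the probability that $T$ is the component of $r$ when each edge is retained independently with probability $p_e$.

**The PoolCascadeMLE problem.** Find a consistent cascade of minimum cost. We denote that cost by $\mathrm{OPT}$.

As in [14], the minimum is over subgraphs. It is attained by a tree when all $p_e\le1/2$, but in general an optimum may contain cycles.

**The connectivity-preserving cut problem.** We are given a graph with nonnegative rational edge capacities, a vertex set $Z$ and a vertex $t\notin Z$. We seek a connected set that contains $Z$, avoids $t$, and has minimum boundary capacity. The *three-terminal* case is $|Z|=2$.

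## 4 Hardness results

The first observation shows that the reduction of [14] needs its assumption. The second identifies a problem that any replacement must solve.

**Observation 1.** *With unrestricted probabilities, an optimal tree for the weights of [14] can cost an arbitrarily large multiple of $\mathrm{OPT}$, even for $n=4$ and $k=1$.*

**Observation 2.** *The three-terminal cut problem with polynomially bounded positive integer capacities reduces to PoolCascadeMLE with $k=1$, losing a factor of at most two.*

The next statement is a direct consequence of Belgi and Nutov [4]. Their Satisfiability Hypothesis says that, for every $\delta>0$, CNF formulas of length $N$ cannot be decided in time $2^{O(N^{1-\delta})}$.

**Theorem 1 (from [4]).** *Under the randomized Satisfiability Hypothesis, PoolCascadeMLE has no randomized polynomial-time $2^{(\log k)^{1-\delta}}$-approximation for any fixed $0<\delta<1$, even if every $p_e=1/2$.*

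All three proofs appear in Supplement A.

## 5 Our Approach

### 5.1 A covering family

Let $H$ be a connected multigraph with $m$ edges on $U\cup\{t\}$, where $t$ is called the *sink*. For $S\subseteq U$, let $\partial S$ be the set of edges with exactly one end in $S$, and let $f(S)=|\partial S|$. A subset of $U$ is *connected* if it induces a connected subgraph of $H-t$.

**Theorem 2.** *Given $H$ and an integer $\kappa\ge2$, a randomized algorithm with running time polynomial in $m$ and $\kappa$ constructs a family $\mathcal F$ of connected subsets of $U$. With probability at least $1-2^{-m}$, the following holds simultaneously for every connected $S\subseteq U$ and every nonempty $Z\subseteq S$ with $|Z|\le\kappa$. There are $P_1,\dots,P_q\in\mathcal F$ whose union is connected and contains $Z$, and*

$$
\sum_i f(P_i)\le \alpha f(S),\qquad\text{where }\alpha=2^{O(\sqrt{\log\kappa})}.
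$$

Supplement B contains the proof. The family has two kinds of members. Those of the first kind grow from a vertex along random flow paths. They connect the parts of $S$ where nearby boundary edges can pay for the connection. Those of the second kind cover the rest of $S$. They involve only cut values between $f(S)/\kappa^2$ and $\kappa^{O(1)}f(S)$, which is why the loss does not depend on $m$.

### 5.2 PoolCascadeMLE problem

Call an edge of $G$ *strong* if $p_e>1/2$ and both its ends lie in $U$. A *strong component* is a component of $U$ under the strong edges. Strong edges satisfy $c_e<1<d_e$, and all other edges inside $U$ satisfy $d_e\le1\le c_e$.

Let $a_e=c_e$ for strong edges and $a_e=d_e$ otherwise. For $v\in U$ and $P\subseteq U$, define

$$
a(v)=\sum_{e\ni v}a_e,\qquad
\varphi(P)=\sum_{v\in P}a(v)+\sum_{e\text{ strong},\ |e\cap P|=1}d_e .
$$

**The multigraph $H$.** Replace each strong edge by between $nd_e$ and $nd_e+2$ parallel edges. Join each $v\in U$ to a new sink $t$ by between $na(v)$ and $na(v)+2$ edges, and by at least one. Since $c_e$ and $d_e$ are at most the bit length of $p_e$, this multigraph has polynomial size. It satisfies

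$$
n\varphi(P)\le f(P)\le 3n\varphi(P)+2|P|. \tag{1}
$$

**The Steiner instance $G^*$.** Apply Theorem 2 with $\kappa=2k+2$, and add all singletons and strong components to $\mathcal F$. Build $G^*$ as follows.

- Each $P\in\mathcal F$ is a node of weight $f(P)$.
- A root of weight zero has zero-weight edges to the members containing $r$.
- Two members that intersect, or are joined by a strong edge, have a zero-weight edge between them.
- Each non-strong edge $e$ of $G$ joining two members gives an edge between them, with an integer weight in $[nc_e,3nc_e]$.
- Each positive pool gives a group, consisting of the members that meet it.

**Lemma 1.** *A rooted group Steiner tree of weight $\omega$ in $G^*$ yields a consistent cascade of cost at most $\omega/n$.*

*Proof.* Let $V(T)$ be the union of the members in the tree. Include all strong edges inside this union and the non-strong edges used by the tree. This is a consistent cascade.

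A non-strong edge of $T$ is paid for by its weight in $G^*$. Every other edge touching $V(T)$ either costs $a_e$ or is a strong edge leaving $V(T)$. In both cases its cost appears in $\varphi(P)$ for a selected member $P$ containing one of its ends. Now apply (1). ∎

**Lemma 2.** *If $\mathrm{OPT}\ge1$ and $\mathcal F$ has the property in Theorem 2, then $G^*$ has a rooted group Steiner tree of weight at most $11\alpha n\,\mathrm{OPT}$.*

*Proof.* Let $T^*$ be optimal. Call the components of $V(T^*)$ under the strong edges of $G$ its *pieces*. Mark $r$ and one node of $T^*$ from each positive pool.

The non-strong edges of $T^*$ connect the pieces. Using these edges, take a minimal tree $J$ on pieces that includes every piece with a mark. It has at most $k+1$ leaves, so its degrees are at most $k+1$. Mark the ends of its edges as well. Each piece of $J$ now has between $1$ and $2k+2$ marks.

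We claim that

$$
\sum_{\text{pieces }P}\varphi(P)+\sum_{e\in E(J)}c_e\le3\,\mathrm{OPT}. \tag{2}
$$

This follows by comparing the contributions of each edge that touches $V(T^*)$.

| Type of edge | Left side, at most | $\mathrm{Cost}(T^*)$, at least |
|---|---|---|
| strong, both ends in $V(T^*)$ | $2c_e$ | $c_e$ |
| strong, one end in $V(T^*)$ | $c_e+d_e\le2d_e$ | $d_e$ |
| not strong, in $T^*$ | $2d_e+c_e\le3c_e$ | $c_e$ |
| not strong, not in $T^*$ | $2d_e$ | $d_e$ |

Apply Theorem 2 to each piece of $J$ and its marks. The members obtained for one piece are connected in $G^*$ by zero-weight edges. The edges of $J$ join these collections into a connected subgraph that meets every group and is adjacent to the root. By (1) and (2), its weight is at most $\alpha n(9\,\mathrm{OPT}+2)$. ∎

**Lemma 3 (Charikar et al. [5]; see [14, Lemma 3]).** *For every fixed $\epsilon>0$, rooted Group Steiner Tree with $k$ groups and nonnegative node and edge weights has a polynomial-time $O(k^\epsilon)$-approximation.*

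> **Algorithm 1: CoverCascade**
>
> **Input:** $G$, the seed $r$, the probabilities $p_e$, the pools $\Gamma_0,\Gamma_1$, and $\epsilon>0$.
>
> **Output:** A consistent cascade.
>
> 1. Construct $H$, $\mathcal F$ and $G^*$.
> 2. Apply Lemma 3 to $G^*$ with parameter $\epsilon/2$.
> 3. Convert the resulting tree into a cascade $T$ by Lemma 1.
> 4. Let $T_0$ be the strong component of $r$, with all its strong edges.
> 5. Return $T_0$ if it is consistent and cheaper than $T$. Otherwise return $T$.

**Theorem 3.** *Fix $\epsilon>0$. For arbitrary probabilities $p_e\in(0,1)$, CoverCascade runs in polynomial time and returns a consistent cascade $\widehat T$. With probability at least $1/2$,*

$$
\mathrm{Cost}(\widehat T)\le O(k^\epsilon)\,\mathrm{OPT},
$$

*where the constant depends only on $\epsilon$.*

*Proof.* The singletons make $G^*$ feasible, so the output is always consistent.

Suppose $\mathrm{OPT}<1$. An optimum then uses no non-strong edge and omits no strong edge that touches it. It therefore equals $T_0$.

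If $\mathrm{OPT}\ge1$, then Theorem 2 and Lemmas 1–3 give ratio $11\alpha\cdot O(k^{\epsilon/2})$ with the stated probability. This is $O(k^\epsilon)$ because $\alpha=2^{O(\sqrt{\log k})}$. ∎

**Time complexity.** Step 1 takes polynomial time with an exponent independent of $\epsilon$, and Step 2 has exponent $O(1/\epsilon)$. Costs can be compared exactly through the rational numbers $2^{-\mathrm{Cost}}$. Repetition makes the failure probability exponentially small. If all $p_e\le1/2$, then $\mathcal F$ consists of singletons and no randomness is needed.

### 5.3 Special cases

Let $R=1+\max_K\varphi(K)$, where $K$ ranges over the strong components. If all $p_e\le1/2$, then $R\le1+2\max_v\sum_{e\ni v}p_e$. In that regime $R$ is controlled by the expected number of transmissions from one individual.

**Corollary 1.** *For arbitrary probabilities, PoolCascadeMLE has randomized polynomial-time approximations with the following ratios:*

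*(a) $2^{O(\sqrt{\log k})}$, if every positive pool has size one;*

*(b) $R^\epsilon\,2^{O(\sqrt{\log k})}$, for arbitrary pools and any fixed $\epsilon>0$.*

Part (b) combines our reduction with an algorithm of [4]. When all $p_e\le1/2$, that algorithm applies without Theorem 2.

**Corollary 2.** *The connectivity-preserving cut problem has a randomized polynomial-time $2^{O(\sqrt{\log|Z|})}$-approximation. In particular, the three-terminal problem has a constant-factor approximation.*

Both corollaries are proved in Supplement C.

## 6 Limitations of the approach

The constants and the polynomial running time are large, and we report no experiments. As in [14], the guarantee concerns the negative log-likelihood $\mathrm{Cost}$. It does not guarantee recovery of the true outbreak. Our algorithm is also randomized when strong edges are present.

## 7 Conclusion

The $O(k^\epsilon)$ guarantee for outbreak reconstruction from pooled tests holds with no upper bound on the transmission probabilities. Up to a factor $2^{O(\sqrt{\log k})}$, the general problem is no harder than node-weighted Group Steiner Tree. We leave open whether Theorem 2 can be derandomized, and whether its loss can be reduced to $O(\log\kappa)$.

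---

# Technical Supplement

## A Additional details for Section 4

**Proof of Observation 1.** The reduction of [14] gives node $v$ the weight $\sum_{e\ni v}d_e$ and edge $e$ the weight $c_e-d_e$. For an integer $M\ge3$, take edges $rx$, $xx'$ and $ry$ with probabilities $1/2$, $1-2^{-M^2}$ and $2^{-M}$. The only pool is $\{x,y\}$, and it is positive.

Every rooted tree containing $x$ has weight at least $M^2$, while the tree $ry$ has weight at most $M+2$. So $ry$ is selected, at cost $M+1$. The cascade $rxx'$ costs at most $3$. ∎

**Proof of Observation 2.** We may assume that the graph is connected. Let $Z=\{r,z\}$, and let $u_e$ be the capacities. Take the negative pool $\{t\}$ and the positive pool $\{z\}$. Set $p_e=1-2^{-Mu_e}$ with $M=|E|+1$.

Then $d_e=Mu_e$ and $\sum_ec_e\le1$. The cheapest cascade on a connected set $S$ therefore costs between $M\,u(\partial S)$ and $M\,u(\partial S)+1$. ∎

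**Proof of Theorem 1.** By [4, Theorem 2] and its randomized version, the hypothesis excludes ratio $2^{(\log n)^{1-\delta}}$ for node-weighted Group Steiner Tree, for every fixed $0<\delta<1$. This holds with disjoint groups and positive integer weights at most $k\le n$.

Given such an instance with edge set $E_0$, attach $|E_0|\,\omega_v$ pendant nodes to each node $v$ of weight $\omega_v$. Make the groups the positive pools and set every $p_e=1/2$. The cost of a cascade is now the number of edges touching it. If its original nodes have total weight $\omega$, this number lies between $|E_0|\omega$ and $2|E_0|\omega$. The factor two is absorbed by decreasing $\delta$. ∎

## B Additional details for Section 5.1

This section proves Theorem 2. Note that $|U|\le m$.

For positive edge capacities $u$ and $X\subseteq U$, define

$$
\mu_u(X)=\min\{u(\partial S):X\subseteq S\subseteq U\}.
$$

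Put $\mu_u(X)=\infty$ if $t\in X$, and write $\mu$ for unit capacities. The function $\mu_u$ is monotone and subadditive, and a maximum flow computes it. We call a minimizing set an *enclosure* of $X$. The boundaries of the connected components of an enclosure partition its boundary.

We fix the parameters

$$
h=\left\lceil\sqrt{\log\kappa}\right\rceil+1,\qquad L=4^{h+7},\qquad \beta=240\cdot9^hL .
$$

Then $\beta=2^{O(\sqrt{\log\kappa})}$ and $L^h=\kappa^{O(1)}$. Also,

$$
L^h>2\beta\kappa^2. \tag{3}
$$

Indeed, $\log L^{h-1}=2(h-1)^2+16(h-1)$. The first term is at least $\log\kappa^2$, and the second exceeds $\log(480\cdot9^h)$ for $h\ge2$.

### B.1 Growing sets along flow paths

A *run* from $x\in U$ starts with $A=\{x\}$ and repeats the following steps.

1. Let $w=\mu(A)$. Find $w$ edge-disjoint paths from $A$ to $t$ by a fixed deterministic rule.
2. For each path $Q$, let $Q^+$ be its shortest prefix with $\mu(A\cup Q^+)\ge2w$. Let $Q^-$ be $Q^+$ without its last vertex.
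3. For each $Q$, compute an enclosure of $A\cup Q^-$ under unit capacities. Add its component containing $A\cup Q^-$ to $\mathcal F$. This member has $f<2w$.
4. Choose $Q$ uniformly at random. Stop if $t\in Q^+$. Otherwise replace $A$ by $A\cup Q^+$.

The set $A$ stays connected, and $\mu(A)\in[1,m]$ at least doubles at each replacement. We perform $3m^2$ independent runs from every vertex of $U$.

Let $A\subseteq W\subseteq U$. We say that $A$ is *blocked in $W$* if at least half of its prefixes $Q^+$ contain a vertex outside $W$. A run *succeeds for $W$* if it reaches a set that is contained in $W$ and blocked in $W$.

**Lemma 4.** *With probability at least $1-2^{-m}$, for every $W\subseteq U$ and every $x\in W$, some run from $x$ succeeds for $W$.*

*Proof.* Fix $W$. We show by downward induction on $\mu(A)$ that a run currently at $A\subseteq W$ succeeds with probability at least $\mu(A)/m$. This is clear if $A$ is blocked. Otherwise, with probability more than $1/2$, the next set lies in $W$ and has at least twice the value of $\mu$.

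Hence all runs from $x$ fail with probability at most $(1-1/m)^{3m^2}\le e^{-3m}$. A union bound over at most $m2^m$ pairs $(W,x)$ finishes the proof. ∎

From now on we assume this event. It covers every $W$, so we may later choose $W$ depending on the runs. The rest of the construction is deterministic.

For $\eta>0$, an *$\eta$-segment* is a subpath $\sigma$ of a path found in Step 1 of some run, such that $\sigma$ avoids $t$, has at least one edge, and satisfies $\mu(\sigma)\ge\eta$. There are polynomially many segments.

**Lemma 5.** *Suppose that $\mu(\{v\})<\eta$ for all $v\in W$, and that $W$ contains at most $\Phi$ edge-disjoint $\eta$-segments. In any run that succeeds for $W$, the first blocked set $A$ satisfies*

$$
\mu(A)\le3\eta+4\sqrt{\eta\Phi}.
$$

*Proof.* This is immediate if $A$ is the initial singleton. Otherwise let $A'$ be its predecessor and let $w=\mu(A')$. Since $A'$ is not blocked, more than $w/2$ of its edge-disjoint prefixes $Q^+$ lie in $W$. By subadditivity, each has $\mu(Q^+)\ge w$.

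Split each of these prefixes greedily into vertex-disjoint consecutive subpaths, ending a subpath as soon as its value of $\mu$ reaches $\eta$. Single vertices have value below $\eta$. So every completed subpath is an $\eta$-segment of value below $2\eta$, and the remainder has value below $\eta$. Each prefix thus gives at least $(w-\eta)/(2\eta)$ segments.

If $w>\eta$, it follows that $\Phi\ge(w-\eta)^2/(4\eta)$. In all cases, $w\le\eta+2\sqrt{\eta\Phi}$. Finally, $A$ consists of some $A'\cup Q^-$ and one more vertex of $W$, so $\mu(A)<2w+\eta$. ∎

### B.2 Short tours through a net

Give the edges of $H$ positive lengths $\ell$. Let $\mathrm{dist}$ be the shortest-path distance, and let $\mathrm{Ball}(v,s)$ be the closed ball of radius $s$. For capacities $u$ and a threshold $w>0$, define

$$
\mathrm{Vol}(u)=\sum_eu_e\ell_e,\qquad
\rho_{u,w}(v)=\min\{s\ge0:\mu_u(\mathrm{Ball}(v,s))\ge w\}.
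$$

This radius is finite, because a large enough ball contains $t$.

**Lemma 6.** *In polynomial time we can find an ordered set $N=\{z_0=t,z_1,\dots,z_q\}$ such that $\mathrm{dist}(v,N)\le4\rho_{u,w}(v)$ for every $v$, and*

$$
\sum_{j=1}^q\mathrm{dist}(z_{j-1},z_j)\le16\,\mathrm{Vol}(u)/w .
$$

*Proof.* Write $\rho=\rho_{u,w}$, and note that $\rho(t)=0$. Start with $N=\{t\}$. Scan the other vertices by nondecreasing $\rho$, adding $v$ whenever $\mathrm{dist}(v,N)>4\rho(v)$. This gives the first property. It also ensures that distinct $z,z'\in N$ satisfy

$$
\mathrm{dist}(z,z')>4\max\{\rho(z),\rho(z')\}. \tag{4}
$$

For $\tau\ge0$, join two points of $N$ if their distance is at most $\tau$. Let $\mathcal C_\tau$ be the set of components that do not contain $t$. By Kruskal's algorithm, a minimum spanning tree of $N$ has length $\int_0^\infty|\mathcal C_\tau|\,d\tau$.

Call $X\in\mathcal C_\tau$ *wide* if $2\rho(z)\le\tau$ for some $z\in X$. By (4), a component that is not wide is a singleton $\{z\}$ with $\tau<2\rho(z)$. Again by (4), that singleton is a wide component throughout $[2\rho(z),4\rho(z)]$. So wide components account for at least half of the integral.

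For wide $X$, let $M_X=\{v:\mathrm{dist}(v,X)\le\tau/2\}$. This set avoids $t$ and contains some $\mathrm{Ball}(z,\rho(z))$. Hence $u(\partial M_X)\ge w$.

For fixed $\tau$, the sets $M_X$ are disjoint, and $\mathrm{dist}(v,X)=\mathrm{dist}(v,N)$ for $v\in M_X$. An edge $e$ can therefore leave one of these sets at its end $v$ only when

$$
\mathrm{dist}(v,N)\le\tau/2<\mathrm{dist}(v,N)+\ell_e .
$$

For each end of $e$, this confines $\tau$ to an interval of length $2\ell_e$. Consequently

$$
\int_0^\infty\sum_{X\text{ wide}}u(\partial M_X)\,d\tau\le4\,\mathrm{Vol}(u).
$$

The spanning tree thus has length at most $8\,\mathrm{Vol}(u)/w$. List $N$ in depth-first order from $t$. ∎

### B.3 The construction for one length function

Fix $B\in\{1,\dots,m\}$, which is a guess for $f(S)$. Put

$$
\eta=B/\kappa^2,\qquad w_i=\eta L^i\quad(0\le i\le h).
$$

By linear programming, compute a maximum fractional packing $y$ of the $\eta$-segments. That is, maximize $\sum_\sigma y_\sigma$ subject to $y\ge0$ and $\sum_{\sigma\ni e}y_\sigma\le1$ for every edge. The packing does not depend on the lengths.

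Now let positive lengths $\ell$ be given.

**Raising capacities.** Obtain $N_0$ from Lemma 6 with unit capacities and threshold $\eta$. A segment $\sigma$ lies within distance $\ell(\sigma)$ of its first vertex, so that vertex is within $4\ell(\sigma)$ of $N_0$. Let $\widehat\sigma$ be the union of $\sigma$ and a shortest path from that vertex to $N_0$. Define

$$
u_e=1+\sum_{\sigma:\,e\in\widehat\sigma}y_\sigma .
$$

Since $\ell(\widehat\sigma)\le5\ell(\sigma)$ and $\sum_\sigma y_\sigma\ell(\sigma)\le\sum_e\ell_e$, we have

$$
\mathrm{Vol}(u)\le6\sum_e\ell_e. \tag{5}
$$

**Lemma 7.** *If $W\subseteq U$ is disjoint from $N_0$, then $W$ satisfies the hypotheses of Lemma 5 with $\Phi=u(\partial W)$.*

*Proof.* A vertex with $\mu(\{v\})\ge\eta$ has radius zero, so it belongs to $N_0$.

Suppose $W$ contains $q$ edge-disjoint segments. Remove from $y$ every segment that has an edge inside $W$, and insert these $q$ segments with weight one. The result is feasible. By optimality of $y$, the removed weight is at least $q$.

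For each removed $\sigma$, the connected graph $\widehat\sigma$ meets both $W$ and $N_0$, so it uses an edge of $\partial W$. The removed weight is therefore at most $u(\partial W)$. ∎

**Moving tokens.** For $1\le i\le h$, obtain $N_i$ from Lemma 6 with capacities $u$ and threshold $w_i$. Since $u\ge1$, the tour of $N_i$ has length at most $16\,\mathrm{Vol}(u)/w_i$ for every $i$, including $i=0$.

Place a token on each vertex of $N_0\setminus\{t\}$, and identify the token with this starting vertex. A *move* carries a nonempty token set $X$ from a vertex $a$ to a vertex $a'$ along a shortest path. Its *price* is $\mu_u(X)\,\mathrm{dist}(a,a')$. Tokens delivered to $t$ stay there.

Phase $i$, for $i=0,\dots,h-1$, takes all tokens from $N_i$ to $N_{i+1}$. Write $N_i=\{z_0=t,z_1,\dots,z_q\}$ and start with $X=\emptyset$. For $j=q,\dots,1$, add to $X$ the tokens that began the phase at $z_j$, and then act as follows.

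- If $\mu_u(X)\ge2w_{i+1}$, move $X$ from $z_j$ to a nearest point of $N_{i+1}$, leave it there, and reset $X=\emptyset$. We call this move a *shipment*.
- Otherwise move $X$, if it is nonempty, to $z_{j-1}$.

**Lemma 8.** *The total price of all moves is at most $36\cdot9^hL\,\mathrm{Vol}(u)$.*

*Proof.* Let $\pi_i$ be the total price before phase $i$, so that $\pi_0=0$. The moves of phase $i$ other than shipments cost at most

$$
2w_{i+1}\cdot16\,\mathrm{Vol}(u)/w_i=32L\,\mathrm{Vol}(u).
$$

Consider a shipment of $X$ from $z$ in this phase, and put $\rho=\rho_{u,w_{i+1}}(z)$. Its price is at most $4\rho\,\mu_u(X)$. Define its *history* to be the earlier moves that carry a token of $X$. Tokens that have moved together are never separated, so all these moves carry subsets of $X$. Different shipments of one phase therefore have disjoint histories, and none of these histories contains a shipment of that phase.

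For $0\le s<\rho$, we have

$$
\mu_u(\mathrm{Ball}(z,s))<w_{i+1}\le\mu_u(X)/2 .
$$

Every token of $X$ either started in this ball or was carried into it by a move of the history. By subadditivity, the values $\mu_u$ of the sets carried by these entering moves sum to at least $\mu_u(X)/2$.

A move from $a$ to $a'$ enters the ball only when $\mathrm{dist}(a',z)\le s<\mathrm{dist}(a,z)$. This interval has length at most $\mathrm{dist}(a,a')$. Integrating over $s$ shows that the history has price at least $\rho\,\mu_u(X)/2$.

Thus a shipment costs at most eight times its history, and

$$
\pi_{i+1}\le9\bigl(\pi_i+32L\,\mathrm{Vol}(u)\bigr).
$$

It follows that $\pi_h\le32L(9+\dots+9^h)\mathrm{Vol}(u)\le36\cdot9^hL\,\mathrm{Vol}(u)$. ∎

**Members and loads.** For every move, compute an enclosure of its token set under the capacities $u$, and add all its components to $\mathcal F$.

Let the *trunk* be the union of shortest paths between consecutive points of $N_h$. Define the *load* of an edge by

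$$
b_e=u_e+\sum_{\text{moves using }e}\mu_u(\text{set carried})+w_h\cdot\mathbf 1[e\text{ is in the trunk}].
$$

Lemmas 6 and 8, together with (5), give

$$
\sum_eb_e\ell_e\le(17+36\cdot9^hL)\,\mathrm{Vol}(u)\le\beta\sum_e\ell_e. \tag{6}
$$

**Lemma 9.** *Let $S\subseteq U$ satisfy $b(\partial S)\le2\beta B$. There are members $D_1,\dots,D_p\in\mathcal F$ with $\sum_j f(D_j)\le2\beta B$ such that the set $W=S\setminus\bigcup_jD_j$ is disjoint from $N_0$ and satisfies $u(\partial W)\le2\beta B$.*

*Proof.* By (3), $w_h>2\beta B$, so no trunk edge lies in $\partial S$. The trunk connects $N_h$ to $t$, and hence $N_h\cap S=\emptyset$.

Every token that starts in $S$ is therefore carried by some move that uses an edge of $\partial S$. Let the $D_j$ be the components of the enclosures of all such moves. They cover $S\cap N_0$. By the definition of the load,

$$
u(\partial S)+\sum_j u(\partial D_j)\le b(\partial S).
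$$

Both bounds follow, because $u\ge1$ and $\partial W\subseteq\partial S\cup\bigcup_j\partial D_j$. ∎

### B.4 Choosing the lengths

**Lemma 10.** *For each $B$, we can generate polynomially many length functions such that, for every $S\subseteq U$, one of the resulting loads satisfies $b(\partial S)\le2\beta f(S)$.*

*Proof.* We first bound the loads. Since $\sum_\sigma y_\sigma\le m$, we have $u_e\le m+1$, and every token set has $\mu_u\le m(m+1)$. There are at most $hm$ moves. So every load is at most

$$
\Lambda=(m+1)(1+hm^2)+mL^h,
$$

which is polynomial in $m$ and $\kappa$.

Start with all lengths equal to one, and perform $I=\lceil\Lambda\log(2m)\rceil$ rounds. In each round, apply Section B.3 and then multiply each $\ell_e$ by $1+b_e/\Lambda$. By (6), a round multiplies $\sum_e\ell_e$ by at most $1+\beta/\Lambda$.

Let $\bar b_e$ be the average load of $e$ over the rounds. Since $2^x\le1+x$ on $[0,1]$, the final length of $e$ satisfies

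$$
2^{I\bar b_e/\Lambda}\le\ell_e\le m\exp(\beta I/\Lambda).
$$

Hence $\bar b_e\le1+\beta/\ln2\le2\beta$. Summing over $\partial S$ shows that some round satisfies the claim.

The packing $y$ is fixed, so all loads have a common denominator of polynomial bit length. The lengths therefore have polynomial bit length throughout. ∎

### B.5 Proof of Theorem 2

The family $\mathcal F$ consists of the members from Section B.1 and the members from Section B.3, for all $B\le m$ and all rounds of Lemma 10. It is built in time polynomial in $m$ and $\kappa$.

Fix $S$ and $Z$, and put $B=f(S)$. Take the round supplied by Lemma 10, and obtain $D_1,\dots,D_p$ and $W$ from Lemma 9.

**Local connections.** By Lemmas 4, 5 and 7, each $x\in W$ lies in a blocked set $A_x\subseteq W$ whose value $\omega_x=\mu(A_x)$ satisfies

$$
\omega_x\le\frac{3B}{\kappa^2}+\frac{4\sqrt{2\beta}\,B}{\kappa}\le\frac{\beta B}{\kappa}. \tag{7}
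$$

For every prefix $Q^+$ of $A_x$ that leaves $W$, take its first edge in $\partial W$. These edges form a nonempty set $F_x\subseteq\partial W$ with $|F_x|\ge\omega_x/2$. The inner end of such an edge lies on $Q^-$. By Step 3 of the run, some member of $\mathcal F$ with $f<2\omega_x$ contains both that end and $x$.

Scan $W$ by nonincreasing $\omega_x$. Make $x$ a *center* if $F_x$ is disjoint from the sets $F_z$ of all earlier centers. Then

$$
\sum_{\text{centers }z}\omega_z\le2f(W)\le4\beta B. \tag{8}
$$

Assign each center to itself. Assign every other $x\in W$ to an earlier center $z$ with $F_x\cap F_z\ne\emptyset$, so that $\omega_x\le\omega_z$. In either case, the inner end of a common edge gives two intersecting members of $\mathcal F$ whose union contains $x$ and $z$. Their values of $f$ sum to at most $4\omega_z$. Call this pair the *connector* of $x$.

**Assembling the cover.** Partition $S$ into cells. Each center has a cell, consisting of the vertices assigned to it. Each vertex of $S\setminus W$ goes into the cell of one $D_j$ that contains it.

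Since $S$ is connected, contracting the nonempty cells gives a connected graph. In it, take a minimal tree containing every cell that meets $Z$. This tree has at most $\kappa$ leaves, so its degrees satisfy

$$
\sum_{\text{cells }C}\max\{\deg C-2,\,0\}\le\kappa. \tag{9}
$$

Represent each tree edge by an edge of $H[S]$ and mark both its ends. Also mark the vertices of $Z$. For a marked vertex of $W$, select its connector. For any other marked vertex, select the set $D_j$ of its cell.

The sets selected for one cell have a connected union that contains all the marks of that cell. The representative edges join these unions. So the union of all selected sets is connected and contains $Z$.

The selected sets $D_j$ contribute at most $2\beta B$ to the sum of $f$. A tree cell $C$ with center $z$ contributes at most $4\omega_z(\deg C+|C\cap Z|)$. By (7), (8) and (9), all connectors together contribute at most

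$$
8\sum_{\text{centers }z}\omega_z+4\cdot2\kappa\cdot\frac{\beta B}{\kappa}\le40\beta B .
$$

The theorem follows with $\alpha=42\beta$. ∎

## C Additional details for Section 5.3

We use two known algorithms.

- Node- and edge-weighted Steiner Tree with $k$ terminals has a polynomial-time $O(\log k)$-approximation [12].
- Node-weighted Group Steiner Tree with a bounded number of distinct positive weights has a polynomial-time $(\log k)^{O(1)}$-approximation. This is the algorithmic direction of [4, Theorem 15].

**Proof of Corollary 1.** The case $\mathrm{OPT}<1$ is handled by $T_0$ as before, so assume $\mathrm{OPT}\ge1$.

(a) For each positive pool $\{v\}$, add to $G^*$ a zero-weight terminal with zero-weight edges to the members containing $v$. Those members are already pairwise joined by zero-weight edges, so the terminal creates no new connection. The instance is now a Steiner Tree instance. Lemmas 1 and 2 and the algorithm of [12] give ratio $O(\alpha\log k)$.

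(b) Delete every member whose weight exceeds that of the strong component containing it. That component can replace it in any solution. By (1), all remaining node weights are at most $3nR$.

Next raise the weight of every member to at least $n$. Only whole strong components are affected, since any other member has a strong edge on its boundary. The solution in Lemma 2 uses at most one whole component for each piece of $J$. Every edge of $J$ has $c_e\ge1$, so $J$ has at most $1+\mathrm{OPT}$ pieces. Raising the weights thus adds at most $2n\,\mathrm{OPT}$ to that solution.

Let $q=\lceil1/\epsilon\rceil$, and choose an integer $\theta$ with $(3R)^{1/q}\le\theta\le2(3R)^{1/q}$. Round each member's weight up to one of $n,n\theta,\dots,n\theta^q$. Replace each edge of positive weight $\omega\ge n$ by a path through $\lceil\omega/n\rceil$ new nodes of weight $n$. These changes lose a factor $O(R^\epsilon)$ and leave at most $q+1$ distinct positive weights. Apply the algorithm of [4], followed by Lemma 1. ∎

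**Proof of Corollary 2.** First consider a connected multigraph with unit capacities. Apply Theorem 2 with $\kappa=\max\{2,|Z|\}$, and add the singletons to $\mathcal F$. Form a graph on $\mathcal F$ with node weights $f$, joining two members when their union is connected. Add terminals for $Z$ as in Corollary 1(a), and apply [12]. The union of the selected members is feasible, and $f$ is subadditive. This gives a ratio $\rho=O(\alpha\log\kappa)=2^{O(\sqrt{\log\kappa})}$.

For general capacities $u$, let $M$ be the number of vertices plus the number of edges, and let $C^*$ be the optimum. Given $\gamma>0$, replace each edge $e$ by

$$
\min\left\{\lfloor u_eM/\gamma\rfloor+1,\ \lceil2\rho M^2\rceil+1\right\}
$$

parallel edges. Also join every vertex other than $t$ to $t$ by one extra edge.

Suppose $C^*>0$, and let $\gamma$ be the largest capacity in an optimal cut. Then $\gamma\le C^*\le M\gamma$, and that cut has at most $2MC^*/\gamma\le2M^2$ edges in the multigraph. The cut returned has at most $2\rho MC^*/\gamma$ edges, so it contains no edge whose multiplicity was truncated. Its original capacity is therefore at most $2\rho C^*$.

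If $C^*=0$, take $\gamma$ so that $\rho\gamma$ is below every positive capacity. The optimum in the multigraph is at most $M$. The cut returned then has capacity at most $\rho\gamma$, and hence capacity zero.

Try this last value of $\gamma$ and every positive capacity, and keep the best solution. ∎
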